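# ON THE COMPLEXITY OF THE CONSTANT POSITIVE LINEAR DEPENDENCE CONDITION AND THE LIMITS OF ITS RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant positive linear dependence condition (CPLD) of Qi and Wei ensures that limits of approximate Karush–Kuhn–Tucker (KKT) sequences are KKT points. It has been weakened, in turn, to the constant rank of the subspace component condition (CRSC), the constant positive generator condition (CPG), and the cone-continuity property (CCP). We determine the complexity of all four conditions for quadratic constraints with rational data. The CPLD is coNP-complete. The CRSC is equivalent to symbolic determinant identity testing, so it has a randomized polynomial-time test. The CPG is complete for a class containing both $\Sigma_2^p$ and the universal theory of the reals $\forall\mathbb R$. The CCP is $\forall\mathbb R$-complete. We also prove tight lower bounds for whole families of conditions. Every relaxation of the CPLD that preserves the limit theorem is at least as hard as the CRSC, and every such relaxation of the CPG is $\forall\mathbb R$-hard. Every constraint qualification that relaxes the CPLD and survives the deletion of inequalities is coNP-hard. Finally, we show that the isolation theorem of Qi and Wei fails under the CPG for $C^\infty$ data, and that their theorem on whole-sequence convergence of sequential quadratic programming (SQP) fails under the CPG for cubic data.

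**Key words.** constraint qualification, KKT point, computational complexity, polynomial identity testing, theory of the reals, SQP method

**AMS subject classifications.** 90C30, 90C60, 68Q17

## 1. Introduction.

We study the nonlinear program

$$\min\{f(x)\mid g_j(x)\le 0,\ j\in I,\quad h_j(x)=0,\ j\in J\},\tag{1.1}$$

where $I$ and $J$ are disjoint finite sets and all functions are $C^1$ on $\mathbb R^n$. Its Lagrangian is $L(x,u,v)=f(x)+u^Tg(x)+v^Th(x)$. A feasible point $x$ is a *KKT point*, with multiplier $(u,v)$, if $\nabla_xL(x,u,v)=0$, $u\ge0$, and $u^Tg(x)=0$. A sequence $\{x^k\}$ is an *approximate KKT sequence* if, for suitable $u^k\ge0$, $v^k$, and $\delta^k\to0$,

$$\nabla_xL(x^k,u^k,v^k)\to0,\quad h(x^k)\to0,\quad g(x^k)\le\delta^k,\quad (u^k)^T(g(x^k)-\delta^k)=0.\tag{1.2}$$

For $C^2$ data, a KKT point satisfies the *strong second-order sufficiency conditions (SSOSC)* if, for every multiplier, $\nabla^2_{xx}L$ is positive definite on the subspace orthogonal to all $\nabla h_j$ and to those $\nabla g_j$ with $u_j>0$.

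Qi and Wei [17] introduced the CPLD as a common relaxation of the Mangasarian–Fromovitz constraint qualification (MFCQ) and the constant rank constraint qualification (CRCQ) [12]. Assuming the CPLD at $x^*$, they proved the following results [17, Theorems 2.7, 3.2, 3.3, and 4.3].

- **(A)** If an approximate KKT sequence converges to $x^*$, then $x^*$ is a KKT point.
- **(B)** If $x^*$ is a KKT point satisfying the SSOSC, then it is an isolated KKT point.
- **(C)** If $x^*$ satisfies the SSOSC and is a limit point of an approximate KKT sequence with $x^{k+1}-x^k\to0$, then the whole sequence converges to $x^*$. The same holds for a general SQP method with bounded matrices and directions tending to zero.

Andreani, Martínez, and Schuverdt [5] showed that the CPLD is a constraint qualification. Result (A) was then extended to the relaxed CPLD (RCPLD) [2], to the CRSC and the CPG [3], and to the CCP [4]. The CRSC is also known as the relaxed MFCQ [14]. These conditions form a chain,

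$$\text{MFCQ or CRCQ}\Rightarrow\text{CPLD}\Rightarrow\text{RCPLD}\Rightarrow\text{CRSC}\Rightarrow\text{CPG}\Rightarrow\text{CCP},\tag{1.3}$$

and the CCP is the weakest condition under which (A) holds for every objective [4].

The MFCQ can be checked by linear programming. How far can the hypothesis of (A) be weakened and still be checked efficiently? How far along (1.3) do (B) and (C) remain true? The complexity of recognizing local minimizers has been studied in detail [16, 1], but we know of no complexity classification of the conditions in (1.3) beyond the MFCQ. For quadratic constraints with rational data we obtain the following one.

| Condition | Complexity | Theorem |
|---|---|---|
| CRCQ, CPLD, RCPLD | coNP-complete | 3.3 |
| CRSC | equivalent to symbolic determinant identity testing (SDIT) | 4.3 |
| CPG | $\exists^b\forall\mathbb R$-complete, hence $\Sigma_2^p$-hard | 5.3 |
| CCP | $\forall\mathbb R$-complete | 5.5 |

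The conditions and the classes are defined in section 2. The cost of verification does not follow the order of (1.3). Unless $\mathrm{NP}=\mathrm{RP}$, the CRSC is easier to check than the CPLD. Unless $\Sigma_2^p\subseteq\forall\mathbb R$, the CCP is easier to check than the CPG.

Our lower bounds also apply to conditions that have not yet been proposed. In section 3, we prove coNP-hardness of every constraint qualification that follows from the CRCQ and survives the deletion of inequalities. In section 4, we prove SDIT-hardness of every condition that follows from the CRCQ and guarantees (A) for all objectives. In section 5, we prove $\forall\mathbb R$-hardness if such a condition follows from the CPG. The three bounds are attained by the CPLD, the CRSC, and the CCP, respectively. In section 6, we turn to (B) and (C). Known results extend both to the CRSC, and we show that both fail under the CPG. Hence the CRSC is the last member of (1.3) for which (A)–(C) all hold. Unless $\mathrm{NP}=\mathrm{RP}$, it is also the last one with a randomized polynomial-time test.

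Several of our tools are borrowed. The use of the subset sum problem follows the hardness proof for degeneracy in linear programming [8]. The branching program for the determinant is from [15]. Replacing small parameters by repeated squares, and expressing real sentences by one strict polynomial inequality, are established techniques [7, 19, 20]. We prove the versions that we need.

All norms are Euclidean, and all reductions are polynomial-time many-one reductions. We write $c_j$ for $g_j$ if $j\in I$ and for $h_j$ if $j\in J$. The set of inequalities active at $x$ is $I(x)$.

## 2. The CPLD and its relaxations.

Fix a feasible point $x^*$. For $I_0\subseteq I(x^*)$ and $J_0\subseteq J$, we call the set $I_0\cup J_0$ *dependent at $x$* if the family $\{\nabla c_j(x)\mid j\in I_0\cup J_0\}$ is linearly dependent. We call it *positively dependent at $x$* if some nontrivial vanishing combination of this family has nonnegative coefficients on $I_0$.

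**DEFINITION 2.1** ([12, 17, 2]). *The CRCQ holds at $x^*$ if every set $I_0\cup J_0$ that is dependent at $x^*$ is dependent at all nearby points. The CPLD requires this only of sets that are positively dependent at $x^*$. The RCPLD requires that $\{\nabla h_j(x)\mid j\in J\}$ have constant rank near $x^*$, and imposes the requirement of the CPLD only for one fixed $J_0$ that indexes a basis of the span of the $\nabla h_j(x^*)$.*

For $x\in\mathbb R^n$, put

$$K(x)=\operatorname{cone}\{\nabla g_j(x)\mid j\in I(x^*)\}+\operatorname{span}\{\nabla h_j(x)\mid j\in J\}.$$

The polar of this cone is

$$D(x)=\{d\mid \nabla g_j(x)^Td\le0,\ j\in I(x^*),\quad \nabla h_j(x)^Td=0,\ j\in J\}.$$

Let $I_-=\{j\in I(x^*)\mid-\nabla g_j(x^*)\in K(x^*)\}$ and $I_+=I(x^*)\setminus I_-$. A *basis* is a set $B\subseteq I_-\cup J$ whose gradients at $x^*$ form a basis of $\operatorname{span}\{\nabla c_j(x^*)\mid j\in I_-\cup J\}$.

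**DEFINITION 2.2** ([3, 4]). *The CRSC holds at $x^*$ if $\{\nabla c_j(x)\mid j\in I_-\cup J\}$ has constant rank near $x^*$. The CPG holds at $x^*$ if there is a basis $B$ such that, for all $x$ near $x^*$,*

$$K(x)\subseteq\operatorname{span}\{\nabla c_j(x)\mid j\in B\}+\operatorname{cone}\{\nabla g_j(x)\mid j\in I_+\}.\tag{2.1}$$

*The CCP holds at $x^*$ if $x^k\to x^*$, $a^k\in K(x^k)$, and $a^k\to a$ imply $a\in K(x^*)$.*

Both cones in (2.1) are finitely generated. By polarity, (2.1) is equivalent to

$$\big[\nabla c_j(x)^Td=0,\ j\in B,\quad\nabla g_j(x)^Td\le0,\ j\in I_+\big]\ \Longrightarrow\ d\in D(x).\tag{2.2}$$

**DEFINITION 2.3.** *A* condition *is any property of the triple $(g,h,x^*)$. It is a* constraint qualification *if it makes $x^*$ a KKT point for every $f$ for which $x^*$ is a local minimizer of* (1.1). *It is* strict *if it implies* (A) *for every $f$. It is* hereditary *if it is preserved when inequality constraints are deleted.*

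By [4], a condition is strict if and only if it implies the CCP. The CRCQ, the CPLD, and the RCPLD are constraint qualifications [5, 2], and they are hereditary by definition.

A *quadratic system* is a list of constraints $g_j,h_j$ that are polynomials of degree at most two, have rational coefficients, and vanish at the origin. To *decide* a condition is to determine whether a given quadratic system satisfies it at $x^*=0$. For the conditions in (1.3), an arbitrary rational feasible point reduces to this case by a translation and the removal of inactive constraints. The sets $I_-$ and $I_+$ can be computed in polynomial time by linear programming.

The problem *SDIT* asks whether $\det A(z)\equiv0$, where $A(z)$ is a square matrix of linear forms with rational coefficients [10]. Allowing affine entries gives an equivalent problem, by homogenization. Evaluation at a random integer point places SDIT in coRP [21]. No deterministic polynomial-time algorithm for it is known.

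A *formula* is built from real variables, integers, $+,-,\times,=,<$, and Boolean connectives. The class $\exists^b\forall\mathbb R$, where $b$ stands for Boolean, consists of the problems reducible to the truth of sentences

$$\exists s\in\{0,1\}^k\ \ \forall\zeta\in\mathbb R^l:\ \Phi(s,\zeta),\tag{2.3}$$

with $\Phi$ free of quantifiers. Taking $k=0$ gives the class $\forall\mathbb R$. Since $\Phi$ can restrict attention to Boolean values of $\zeta$, we have $\mathrm{coNP}\subseteq\forall\mathbb R$ and $\Sigma_2^p\subseteq\exists^b\forall\mathbb R$.

## 3. The CPLD and hereditary constraint qualifications.

For quadratic systems, the neighborhoods in Definition 2.1 can be eliminated.

**PROPOSITION 3.1.** *For a family of $q$ constraint gradients of a quadratic system, the following are equivalent:*

(i) *the family is linearly independent at points arbitrarily close to $0$;*

(ii) *one of its $q\times q$ minors is a nonzero polynomial;*

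(iii) *the family is linearly independent at some point of $\{0,1,\dots,n\}^n$.*

*Proof.* Each of (i) and (iii) implies (ii). A minor has degree at most $n$. A nonzero polynomial of such degree cannot vanish on an open set or on the whole grid $\{0,\dots,n\}^n$. Hence (ii) implies (i) and (iii). □

**THEOREM 3.2.** *Let $Q$ be a hereditary constraint qualification that is implied by the CRCQ. Then deciding $Q$ is coNP-hard, even for systems consisting of linear inequalities and one Euclidean ball constraint.*

*Proof.* Given positive integers $a_1,\dots,a_k,b$, it is NP-complete to decide whether some subset of the $a_j$ has sum $b$ [11]. Let $e_0,\dots,e_k$ be the unit vectors of $\mathbb R^{k+1}$. Put

$$r_{j0}=e_j,\qquad r_{j1}=e_j+a_je_0\quad(1\le j\le k),\qquad r=be_0+e_1+\dots+e_k,$$

and consider the constraints

$$-r_{ji}^Tx\le0\quad(1\le j\le k,\ i=0,1),\qquad r^Tx+\tfrac12\|x\|^2\le0.\tag{3.1}$$

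Suppose that no subset has sum $b$. Let $R$ be a family of vectors $r_{ji}$ whose span contains $r$. For each $j\ge1$, coordinate $j$ shows that $R$ contains $r_{j0}$ or $r_{j1}$. If it contained exactly one of them for every $j$, then $r$ would be the sum of the members of $R$, and coordinate $0$ would give a subset with sum $b$. Hence $R$ contains both vectors for some $j$, and so it spans $\mathbb R^{k+1}$.

Now take any family of constraint gradients that is dependent at $0$. If its constant members are dependent, it stays dependent. Otherwise it contains the gradient $r+x$ of the ball constraint, and $r$ lies in the span of its constant members. These then span $\mathbb R^{k+1}$, so the family again stays dependent. Thus the CRCQ holds, and so does $Q$.

Suppose next that $\sum_js_ja_j=b$ for some $s\in\{0,1\}^k$. Keep only the ball constraint and the $k$ inequalities with $i=s_j$. Adding these $k$ inequalities gives $r^Tx\ge0$, so $0$ is the only feasible point of the subsystem. Its gradients at $0$ span a space of dimension $k$. For a linear objective whose gradient is outside that space, $0$ is a minimizer and is not a KKT point. Thus $Q$ fails for the subsystem. Since $Q$ is hereditary, it fails for (3.1). □

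**THEOREM 3.3.** *Deciding each of the CRCQ, the CPLD, and the RCPLD for quadratic systems is coNP-complete.*

*Proof.* Hardness follows from Theorem 3.2. By Proposition 3.1, the CPLD fails if and only if some index set is positively dependent at $0$ and independent at a point of $\{0,\dots,n\}^n$. The set and the point form a certificate that can be checked by linear programming and Gaussian elimination.

For the CRCQ, replace positive dependence by dependence. For the RCPLD, fix $J_0$ as in Definition 2.1. The index set in the certificate is then either a positively dependent set $I_0\cup J_0$ or a set $J_0\cup\{j\}$ with $j\in J\setminus J_0$. □

## 4. The CRSC and strict conditions.

The hardness in Theorem 3.2 comes from the choice of a subsystem. We now obtain a lower bound that does not assume heredity. Subsection 4.1 shows how quadratic constraints can produce polynomials of high degree as directional derivatives. This construction is used again in section 5.

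**4.1. The quadratic system of a branching program.** A *branching program* is a finite acyclic directed multigraph whose edges $e$ are labeled by rational linear forms $\ell_e(z)$. It has designated *sources* $0,\dots,k$, which have no incoming edges. Each node $\nu$ *computes* a polynomial $N_\nu(z,y)$ that is linear in $y=(y_0,\dots,y_k)$. Source $j$ computes $y_j$, and for every other node

$$N_\nu(z,y)=\sum_{e:\,\mu\to\nu}\ell_e(z)N_\mu(z,y).$$

Introduce a variable $w_\nu$ for every node that is not a source, and write $w_j=y_j$ for the sources. Let $x=(z,y,w)$, and split a direction accordingly as $d=(d_z,d_y,d_w)$. For each node $\nu$ that is not a source, define the quadratic form

$$p_\nu(x)=\sum_{e:\,\mu\to\nu}\ell_e(z)w_\mu.$$

The *program equations* are

$$z=0,\qquad w_\nu-p_\nu(x)=0\quad(\nu\text{ not a source}).\tag{4.1}$$

Let $T(x)$ be the null space of their Jacobian at $x$. The point $x$ need not be feasible.

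**PROPOSITION 4.1.** *The gradients of* (4.1) *are linearly independent at every $x$. At $x=0$ they are the unit vectors of the variables $z$ and $w$. For every $x=(z,y,w)$, the map $d\mapsto d_y$ is an isomorphism of $T(x)$ onto $\mathbb R^{k+1}$, and*

$$\nabla p_\nu(x)^Td=N_\nu(z,d_y)\qquad\text{for all }d\in T(x).\tag{4.2}$$

*Proof.* Order the nodes so that all edges point forward. The Jacobian of (4.1) with respect to $(z,w)$ is then triangular with unit diagonal. This gives the independence and the isomorphism. The statement about $x=0$ holds because $\nabla p_\nu(0)=0$.

If $d\in T(x)$, then $d_z=0$, and therefore

$$d_{w_\nu}=\nabla p_\nu(x)^Td=\sum_{e:\,\mu\to\nu}\ell_e(z)\,d_{w_\mu}.$$

This is the recursion that defines $N_\nu(z,d_y)$. □

**4.2. Complexity of the CRSC.** We use the following result of Mahajan and Vinay [15]. Given a square matrix $A(z)$ of linear forms, one can construct in polynomial time a branching program with one source and a node that computes $y_0\det A(z)$.

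**THEOREM 4.2.** *Let $Q$ be a strict condition that is implied by the CRCQ. Then SDIT reduces to deciding $Q$, even for quadratic systems that contain only equations.*

*Proof.* Given $A(z)$, take a program with one source in which the node $\omega$ computes $y_0\det A(z)$. If $x$ has $n$ components, there are $n-1$ program equations, say $h_1=\dots=h_{n-1}=0$. Add the equation $h_n=0$, where

$$h_n=p_\omega+h_1+\dots+h_{n-1}.$$

By Proposition 4.1, $T(x)$ is spanned by a vector $d$ with $d_y=1$, and $\nabla h_n(x)^Td=\det A(z)$. Hence the $n$ gradients are dependent at $x$ if and only if $\det A(z)=0$.

We have $\nabla h_n(0)=\sum_{j<n}\nabla h_j(0)$, so every proper subfamily is independent at $0$. If $\det A\equiv0$, the full family is dependent everywhere. In this case the CRCQ holds, and so does $Q$.

If $\det A\not\equiv0$, then $K(x)=\mathbb R^n$ at points arbitrarily close to $0$, whereas $K(0)$ is a hyperplane. In this case the CCP fails, and so does $Q$. □

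**THEOREM 4.3.** *SDIT and the problem of deciding the CRSC for quadratic systems reduce to each other. In particular, the latter problem is in coRP.*

*Proof.* One reduction is given by Theorem 4.2 and (1.3). For the other, compute $I_-$. Let $G(x)$ be the $n\times q$ matrix with columns $\nabla c_j(x)$, $j\in I_-\cup J$, and let $r=\operatorname{rank}G(0)$. The rank is at least $r$ near $0$. By Proposition 3.1, the CRSC therefore holds if and only if all minors of $G$ of order $r+1$ vanish identically.

If $r=\min\{n,q\}$, the CRSC holds, and we output a zero matrix. Otherwise let $U$ and $V$ be matrices of new variables, of sizes $n\times(n-r-1)$ and $(q-r-1)\times q$, and output

$$A=\begin{pmatrix}G(x)&U\\V&0\end{pmatrix}.$$

This is a square matrix of order $n+q-r-1$ with affine entries. If $\operatorname{rank}G(x)\le r$ for all $x$, then

$$\operatorname{rank}A\le r+(n-r-1)+(q-r-1)=n+q-r-2,$$

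so $\det A\equiv0$. Conversely, suppose that a minor of order $r+1$ is nonzero at some $x$. Let the columns of $U$ be the unit vectors of the rows outside that minor, and let the rows of $V$ be the unit vectors of the columns outside it. Then $\det A$ equals the minor up to sign. □

*Remark.* Kabanets and Impagliazzo [13] proved that if SDIT is in P, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size. By Theorem 4.2, a deterministic polynomial-time test for any strict relaxation of the CPLD would have the same consequence.

## 5. The CPG and the CCP.

In subsection 5.1, we express the sentence (2.3) through the nonnegativity of quartic forms. In subsection 5.2, we realize these forms by quadratic constraints.

**5.1. Small parameters and quartic forms.** We use the following case of effective quantifier elimination [6, Theorem 14.16]. There is an absolute integer constant $c$ such that every existential formula of length at most $\Lambda$, with at most two free variables, is equivalent to a Boolean combination of sign conditions on integer polynomials whose degrees and coefficient bit lengths are at most $2^{c\Lambda^2}$.

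Put $\eta_N=2^{-2^N}$. Since $\eta_0=1/2$ and $\eta_{i+1}=\eta_i^2$, this number is defined by $N+1$ equations of degree at most two.

**PROPOSITION 5.1.** *Let $E\subseteq\mathbb R^2$ be defined by an existential formula of length at most $\Lambda$, and let $N=c\Lambda^2+2$. Then $(\eta_N,\eta_{2N})\in E$ if and only if, for every sufficiently small $\delta>0$, there is $\epsilon(\delta)>0$ such that $(\delta,\epsilon)\in E$ for $0<\epsilon<\epsilon(\delta)$. Likewise, a subset of $\mathbb R$ defined by such a formula contains $\eta_N$ if and only if it contains all sufficiently small $\delta>0$.*

*Proof.* Let $\Delta=2^{c\Lambda^2}$, so that $\eta_N=2^{-4\Delta}$ and $\eta_{2N}=\eta_N^{4\Delta}$. Take a nonzero polynomial $p(\delta,\epsilon)$ in the quantifier-free description of $E$. Among its monomials $\delta^i\epsilon^j$, choose the one with least $j$ and, subject to that, least $i$. Its coefficient gives the sign of $p$ when first $\delta$ and then $\epsilon$ is taken small.

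At $(\eta_N,\eta_{2N})$, the ratio of any other monomial of $p$ to the chosen one is at most $\max\{\eta_N,\eta_{2N}\eta_N^{-\Delta}\}=\eta_N$. There are at most $(\Delta+1)^2\le4^\Delta$ monomials, and their coefficients are integers of absolute value at most $2^\Delta$. Since $4^\Delta2^\Delta\eta_N<1$, the chosen coefficient also gives the sign of $p$ at this point. This proves the first assertion. The second is the case in which $\epsilon$ does not occur. □

**PROPOSITION 5.2.** *From the formula $\Phi$ in* (2.3) *one can compute in polynomial time quartic forms $P_0,\dots,P_k$ with rational coefficients such that, for every $s\in\{0,1\}^k$, the form $P_0+\sum_{j=1}^ks_jP_j$ is nonnegative if and only if $\Phi(s,\zeta)$ holds for all $\zeta$.*

*Proof.* We first write $\neg\Phi$ as a system of equations in the usual way [19]. Move all negations to the atoms. Express $a>0$, $a\ge0$, and $a\ne0$ by $ab^2=1$, $a=b^2$, and $ab=1$, with a new variable $b$ each time. Express disjunctions by products and conjunctions by sums of squares, and name every subterm by a new variable. This gives polynomials $q_i(\xi)$ of degree at most two such that $\Phi(s,\cdot)$ fails somewhere if and only if

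$$q_i(\xi)=0\quad\text{for all }i,\qquad\xi_j=s_j\quad(1\le j\le k)\tag{5.1}$$

has a real solution.

Apply Proposition 5.1 to the set of $\delta$ for which (5.1) has a solution with $\delta^2\|\xi\|^2\le1$. We obtain a polynomially bounded $N$, independent of $s$, such that (5.1), if solvable, has a solution with $\eta_N\|\xi\|\le1$. Let $\hat q_i(\xi,t)=t^2q_i(\xi/t)$. In the variables $\xi,\rho,t_0,\dots,t_N$, define

$$\begin{aligned}F_s={}&\sum_i\hat q_i(\xi,t_N)^2+\sum_{j=1}^k(\xi_j-s_jt_N)^2+(\|\xi\|^2+\rho^2-1)^2\\&+(t_0-\tfrac12)^2+\sum_{i<N}(t_{i+1}-t_i^2)^2.\end{aligned}$$

This quartic has bounded sublevel sets, so it attains its minimum. At a zero of $F_s$, we have $t_N=\eta_N$, and $\xi/t_N$ solves (5.1). Conversely, by the choice of $N$, a solvable system (5.1) gives a zero of $F_s$.

Apply Proposition 5.1 again, to the set of $\delta$ for which $F_s\le\delta$ is solvable. We obtain a polynomially bounded $M$, independent of $s$, such that

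$$\min F_s=0\ \text{ if (5.1) is solvable},\qquad\min F_s>\eta_M\ \text{ otherwise}.\tag{5.2}$$

In new variables $u_0,\dots,u_{M+1}$, let

$$R(u)=32^2\Big[(u_0-\tfrac14)^2+\sum_{i<M}(u_{i+1}-u_i^2)^2+(u_M^2+u_{M+1}^2-1)^2\Big]-u_M^2.$$

We claim that

$$-\eta_M\le\inf R<0.\tag{5.3}$$

The bracket vanishes at a point with $u_M\ne0$, which proves the second inequality. For the first, suppose that $R(u)<0$, and put $a=|u_M|$ and $e=a/32$. Each expression squared in the bracket has absolute value less than $e$. The last one gives $a^2-1<a/32$, so $a<2$ and $e<1/16$.

We have $|u_i|\le\eta_{i+1}+4e$ for $0\le i\le M$. This is clear for $i=0$, and since $\eta_{i+1}\le1/4$, the induction step is

$$|u_{i+1}|\le(\eta_{i+1}+4e)^2+e\le\eta_{i+2}+2e+16e^2+e\le\eta_{i+2}+4e.$$

For $i=M$ we get $a\le\frac87\eta_{M+1}$. Hence $R(u)\ge-a^2\ge-\eta_M$, which proves (5.3).

By (5.2) and (5.3), $F_s+R$ is nonnegative if and only if (5.1) has no solution. After each $s_j^2$ is replaced by $s_j$, this polynomial is affine in $s$. Homogenize it to degree four in the other variables. By scaling and continuity, the resulting form is nonnegative exactly when $F_s+R$ is. Its coefficients with respect to $s$ are the required forms. □

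**5.2. Complexity of the CPG and the CCP.** The CPG asks for one basis that works at all nearby points. We let the choice of this basis play the role of the Boolean quantifier in (2.3).

**THEOREM 5.3.** *Deciding the CPG for quadratic systems is $\exists^b\forall\mathbb R$-complete.*

*Proof.* Given (2.3), let $P_0(z),\dots,P_k(z)$ be the forms of Proposition 5.2. Using one path for each monomial, construct a branching program with sources $0,\dots,k$ and nodes $\beta,\gamma$ such that

$$N_\beta=\|z\|^2y_0,\qquad N_\gamma=\|z\|^2P_0(z)y_0+\sum_{j=1}^kP_j(z)y_j.$$

The degrees are bounded, so the program has polynomial size. Impose its equations (4.1) and the inequalities

$$\begin{cases}g_0=-y_0\le0,\\ g_{j0}=-y_j\le0,\qquad g_{j1}=y_j-p_\beta\le0\qquad(1\le j\le k),\\ g_*=-p_\gamma\le0.\end{cases}\tag{5.4}$$

At the origin, the gradients of the equations are the unit vectors of $z$ and $w$. The gradients of $g_{j0}$ and $g_{j1}$ are minus and plus the unit vector of $y_j$, and $\nabla g_*(0)=0$. Thus $K(0)$ is the half-space of vectors with nonpositive $y_0$-component, and $I_+$ contains only the index of $g_0$. The bases are exactly the sets $B_s$, $s\in\{0,1\}^k$, where $B_s$ consists of all the equations and the constraints $g_{js_j}$, $1\le j\le k$.

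Fix $s$ and $x$. By Proposition 4.1, $d$ satisfies the premise of (2.2) for $B=B_s$ if and only if

$$d\in T(x),\qquad d_{y_0}=\tau\ge0,\qquad d_{y_j}=s_j\|z\|^2\tau\quad(1\le j\le k).$$

There is one such $d$ for each $\tau\ge0$. By (4.2), it satisfies

$$\nabla g_{j0}(x)^Td=-s_j\|z\|^2\tau\le0,\qquad\nabla g_{j1}(x)^Td=(s_j-1)\|z\|^2\tau\le0,$$

and

$$\nabla g_*(x)^Td=-\tau\|z\|^2\Big(P_0(z)+\sum_{j=1}^ks_jP_j(z)\Big).\tag{5.5}$$

Hence (2.2) holds for all $x$ near $0$ if and only if $P_0+\sum_js_jP_j$ is nonnegative near $0$. By homogeneity, this means that it is nonnegative everywhere. By Proposition 5.2, the CPG holds if and only if (2.3) is true. This proves hardness.

For membership, take any quadratic system and compute $I_-$ and $I_+$. Encode a set $B\subseteq I_-\cup J$ by its indicator vector $s$. With $j$ ranging over $I_-\cup J$, the set $B$ is a basis if and only if, for all $\lambda$ and $d$,

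$$\Big[(1-s_j)\lambda_j=0\ \ \forall j,\quad\sum_j\lambda_j\nabla c_j(0)=0\Big]\Longrightarrow\lambda=0,$$

$$\big[s_j\nabla c_j(0)^Td=0\ \ \forall j\big]\Longrightarrow\big[\nabla c_j(0)^Td=0\ \ \forall j\big].$$

The equations in the premise of (2.2) can similarly be written as $s_j\nabla c_j(x)^Td=0$. For fixed $s$, consider the set of $\delta$ such that (2.2) fails for some $d$ and some $x$ with $\|x\|^2\le\delta$. It is defined by an existential formula whose length has a polynomial bound independent of $s$.

By Proposition 5.1, there is a polynomially bounded $N$ such that (2.2) holds near $0$ if and only if it holds whenever $\|x\|^2\le\eta_N$. We introduce $\eta_N$ through universally quantified variables, with their defining equations as a premise. The CPG then becomes a sentence (2.3) of polynomial length. □

**THEOREM 5.4.** *Let $Q$ be a strict condition that is implied by the CPG. Then deciding $Q$ is $\forall\mathbb R$-hard, even for quadratic systems with only two inequalities and with equality gradients that are linearly independent everywhere.*

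*Proof.* Use the system (4.1), (5.4) with $k=0$. If (2.3) is true, then the CPG holds, and so does $Q$. If it is false, there are points $x$ arbitrarily close to $0$ with $P_0(z)<0$. At such a point, let $d\in D(x)$. The constraint $g_0$ gives $d_{y_0}\ge0$, and (5.5) gives $d_{y_0}\le0$. By Proposition 4.1, $d=0$. Thus $K(x)=\mathbb R^n$, whereas $K(0)$ is a half-space. The CCP fails, and so does $Q$. □

**THEOREM 5.5.** *Deciding the CCP for quadratic systems is $\forall\mathbb R$-complete.*

*Proof.* Hardness follows from Theorem 5.4. Let $E$ be the set of $(\delta,\epsilon)$ for which there exist $x,a,d$ with

$$\|x\|^2\le\epsilon,\quad a\in K(x),\quad\|a\|^2\le1,\quad d\in D(0),\quad\|d\|^2\le1,\quad a^Td\ge\delta.$$

Writing $a\in K(x)$ with multipliers gives an existential formula for $E$ of polynomial length.

A vector $a$ lies outside $K(0)$ if and only if $a^Td>0$ for some $d\in D(0)$. By scaling and compactness, the CCP therefore fails if and only if there is $\delta>0$ such that $(\delta,\epsilon)\in E$ for all $\epsilon>0$. Membership in $E$ is preserved when $\delta$ decreases or $\epsilon$ increases. By Proposition 5.1, the CCP fails if and only if $(\eta_N,\eta_{2N})\in E$, where $N$ is polynomially bounded. This is an existential sentence of polynomial length, so its negation is a sentence (2.3) with $k=0$. □

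## 6. Isolated KKT points and a general SQP method.

In this section the data are at least $C^2$. We first explain why (B) and (C) hold under the CRSC; this is a consequence of known results. The CRSC persists at nearby feasible points and implies a local Lipschitz error bound for the constraints [3]. Under such an error bound, a minimizer with quadratic growth is an isolated stationary point [9]. The SSOSC give quadratic growth, so (B) follows.

For (C), every limit point close to $x^*$ is feasible and satisfies the CRSC. It is therefore a KKT point, and so it equals $x^*$. A sequence with vanishing steps and an isolated limit point converges to that point.

Neither result survives the next step in (1.3). Robinson [18] used an oscillating constraint to show that second-order sufficiency alone does not isolate a minimizer. In the following example, the constraints also satisfy the CPG throughout a neighborhood.

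**THEOREM 6.1.** *There is a problem* (1.1) *in $\mathbb R^2$ with $C^\infty$ data such that*

(i) *$0$ is a KKT point satisfying the CPG and the SSOSC;*

(ii) *the active gradients are linearly independent at every other feasible point near $0$;*

(iii) *$0$ is the limit of other KKT points, which are local minimizers.*

*Proof.* Write $x=(y,z)$. For positive arguments, let

$$\theta(y)=e^{-1/y},\qquad Y(z)=z^{1/4}\big(2+\sin(1/z)\big),$$

and let both functions be zero otherwise. On $(0,1]$, each derivative of $\theta(Y(z))$ is bounded by a constant times a power of $1/z$ times $\exp(-z^{-1/4}/3)$. Hence $\theta\circ Y$, like $\theta$, is $C^\infty$, and all its derivatives vanish at $0$. Take

$$f=y^2+z^2,\qquad g_1=-y,\quad g_2=-z,\quad g_3=z-y^3,\quad g_4=\theta(Y(z))-\theta(y).$$

The origin is a KKT point because $\nabla f(0)=0$. All constraint Hessians vanish there, so the SSOSC hold. We have $I_+=\{1\}$, and $B=\{2\}$ is a basis. For every $x$, the right side of (2.1) is the half-plane of vectors with nonpositive $y$-component. Every $g_j$ is nonincreasing in $y$, so the CPG holds. This proves (i).

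At $(y,0)$ with $y>0$, only $g_2$ is active. For $0<z<1$, we have $Y(z)^3\ge z^{3/4}>z$. Hence $(y,z)$ is feasible exactly when $y\ge Y(z)$. At such a point only $g_4$ can be active, and $\partial g_4/\partial y<0$. This proves (ii).

For $k\ge1$, let $Z_k$ be the interval on which $2k\pi+\pi/2\le1/z\le2k\pi+5\pi/2$, and put $F(z)=Y(z)^2+z^2$. At both endpoints, $F(z)\ge9\sqrt z$. At the interior point where $\sin(1/z)=-1$, we have $F(z)\le2\sqrt z$. The ratio of any two points of $Z_k$ is less than $2$, so $F$ attains its minimum over $Z_k$ at an interior point $z_k$. Then $(Y(z_k),z_k)$ is a local minimizer of (1.1), and by (ii) it is a KKT point. These points tend to $0$. □

*Remark.* No polynomial example of this kind exists. For polynomial data, the curve selection lemma would give an arc of KKT points issuing from $0$, on which the active set is constant apart from the endpoint. The KKT equations would make $f$ constant along the arc. This is impossible, because the SSOSC make $0$ a strict local minimizer.

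Result (C) fails even for polynomials. The general SQP method of [17, Algorithm A] starts from a feasible point. At $x^k$, it chooses a positive definite matrix $H_k$ and computes the solution $d^k$ of

$$\begin{cases}\min\ \nabla f(x^k)^Td+\frac12d^TH_kd\\ \text{s.t. }\ g_j(x^k)+\nabla g_j(x^k)^Td\le0,\quad j\in I,\\ \phantom{\text{s.t. }}\ h_j(x^k)+\nabla h_j(x^k)^Td=0,\quad j\in J.\end{cases}\tag{6.1}$$

It then sets $x^{k+1}=x^k+\alpha_kd^k+\bar d^k$, where $\alpha_k\in(0,1)$ and the correction $\bar d^k$ is any vector with $\|\bar d^k\|\le C\|d^k\|$. By [17, Theorem 4.3], the whole sequence converges if $\{H_k\}$ is bounded, $d^k\to0$, and some limit point satisfies the CPLD and the SSOSC.

**THEOREM 6.2.** *Consider the following problem in $x=(y,z_1,z_2)$:*

$$\min\{\tfrac12\|x\|^2\mid-y\le0,\quad z_2^2-yz_1^2\le0,\quad z_1=z_2=0\}.\tag{6.2}$$

*Its only KKT point is $0$, where the CPG and the SSOSC hold. Nevertheless, the general SQP method has a run with identity matrices $H_k$, with $d^k\to0$, and with $\|\bar d^k\|\le3\min\{\|d^k\|,\|d^k\|^2\}$, whose limit points fill the segment $[0,1]\times\{(0,0)\}$. This run is an approximate KKT sequence with $x^{k+1}-x^k\to0$.*

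*Proof.* Call the two inequality functions $g_1$ and $g_2$. The feasible points are $(y,0,0)$ with $y\ge0$, and $\nabla g_2=0$ at all of them. Since $\partial f/\partial y=y$, only the origin is a KKT point. For every multiplier there, $\nabla^2_{xx}L=\operatorname{diag}(1,1,1+2u_2)$, so the SSOSC hold.

We have $I_+=\{1\}$, and $B=J$ is a basis. The right side of (2.1) is the half-space of vectors with nonpositive $y$-component. Since $\partial g_2/\partial y=-z_1^2\le0$, the CPG holds.

Consider (6.1) at a point $x=(s^2,t,ts)$ with $t>0$. The equations force $d=(d_y,-t,-ts)$. Also $g_2(x)=0$ and

$$\nabla g_2(x)^Td=-t^2d_y+2s^2t^2-2s^2t^2=-t^2d_y.$$

The two linearized inequalities thus reduce to $d_y\ge0$. The objective is $s^2d_y+\frac12d_y^2$ plus a constant, so the solution is $d=(0,-t,-ts)$.

For $k\ge1$, put

$$t_k=k^{-1/2},\qquad s_k=\sin(\ln k),\qquad x^k=(s_k^2,\,t_k,\,t_ks_k),\qquad\alpha_k=1-t_{k+1}/t_k.$$

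Then $t_k\le\|d^k\|\le\sqrt2\,t_k$, and the correction that leads to $x^{k+1}$ is

$$\bar d^k=\big(s_{k+1}^2-s_k^2,\ 0,\ t_{k+1}(s_{k+1}-s_k)\big).$$

Since $|s_{k+1}-s_k|\le1/k=t_k^2$, we have $\|\bar d^k\|\le3t_k^2$. This gives the stated bound.

To start from a feasible point, take $x^0=(1,0,0)$, where $d^0=(-1,0,0)$. The choices $\alpha_0=1/2$ and $\bar d^0=(-1/2,1,0)$ obey the same bound and lead to $x^1=(0,1,0)$.

The iterates are bounded, and $d^k\to0$. The optimality conditions of (6.1) therefore give (1.2), with $\delta_j^k=-\nabla g_j(x^k)^Td^k$. Also $x^{k+1}-x^k\to0$. Finally, $\ln k$ tends to infinity with increments tending to zero, so the limit points of $s_k^2$ fill $[0,1]$. □
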